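# A computational threshold for parameter estimation in high-dimensional vine copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for stepwise estimation of vine copulas in growing dimension $d$ require the dependence to decay from tree to tree. We ask how much decay any efficient estimator needs. The margins, the structure and the one-parameter families are known, and the parameters in tree $t$ are bounded by a nonincreasing sequence $\delta_t\le 1/8$. Put $\Lambda_d=\sum_{t\le d}\delta_t$. For regular families, the stepwise estimator needs at most $\mathrm{poly}(d)\,e^{O(\Lambda_d)}$ observations, which is polynomial if $\delta_t=O(1/t)$.

If instead $t\delta_t$ increases to infinity, we construct D-vines on which every statistical query algorithm has cost $e^{\Omega(\Lambda_d)}$. If continuous learning with errors is hard, every polynomial-time estimator fails on them too. These vines are Gaussian except on one edge, which carries a purpose-built regular family of any prescribed finite smoothness. For $\delta_t=t^{-k}/8$ with $k<1/2$, Gaussian and FGM pair copulas suffice for superpolynomial lower bounds of both kinds. With unlimited computation, polynomially many observations suffice in all these models.

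## 1. Introduction

A vine copula builds a $d$-dimensional dependence model from bivariate copulas arranged in $d-1$ trees (Joe, 1996; Bedford and Cooke, 2002). It is usually fitted one tree at a time (Aas et al., 2009). Hobæk Haff (2013) analysed this stepwise estimator for fixed $d$. When $d$ is large, errors from early trees can accumulate in later ones, as seen numerically by Holmsen et al. (2026).

Gauss and Nagler (2025) developed a theory for diverging $d$. Their identifiability condition asks, roughly, that the pair copulas approach independence quickly as the tree level $t$ grows. They verify it for Farlie–Gumbel–Morgenstern (FGM) vines with parameters of order $t^{-k}$, $k>1$. For Gaussian D-vines, their experiments suggest that decay $1/t$ is harmless and that decay $t^{-1/2}$ costs a polynomial factor in the rate. This leaves open whether slower decay can in general be traded for a polynomial loss, perhaps by a better estimator.

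We show that such a trade is impossible in general, and we locate the boundary. For regular families, decay $O(1/t)$ suffices for the stepwise estimator. Once $t\delta_t$ increases to infinity, there are regular vines on which all efficient statistical query algorithms fail. Under a standard cryptographic hypothesis, all polynomial-time estimators fail. In the statistical query model the two bounds match up to the constant in the exponent. A second construction uses only Gaussian and FGM pair copulas and covers decay $t^{-k}$ with $k<1/2$.

The source of hardness is the continuous learning with errors (CLWE) problem of Bruna et al. (2021). Song et al. (2021) used it for periodic neurons. Li et al. (2024) extended this to Gaussian label noise by adding noise to the samples, a device we also use. Our task is to realize such a periodic signal inside a vine whose pair copulas are all smooth and weak.

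Section 2 fixes the notation and the models of computation. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2. Background

### 2.1. Vine Copulas on the Normal Scale

The margins are known, so we take $X=(X_1,\dots,X_d)$ to have standard normal margins, with distribution function $\Phi$ and density $\varphi$. Write $X_{i|D}=\Phi^{-1}(F_{i|D}(X_i\mid X_D))$. All vines are simplified: an edge $e=(i,j;D)$ carries the copula of $(X_i,X_j)$ given $X_D$, which does not depend on the value of $X_D$. In a *D-vine*, $D=\{i+1,\dots,j-1\}$ and the edge lies in tree $j-i$. We call the parameter in the last tree $\theta_{1d}$.

A pair copula family has a log copula density $\ell_\theta(x,y)$ and a score $\dot\ell_\theta=\partial_\theta\ell_\theta$. It has two $h$-functions, one for each argument, defined by $X_{i|D\cup\{j\}}=H_\theta(X_{i|D},X_{j|D})$. For the Gaussian family, $H_\theta(x,y)=(x-\theta y)/\sqrt{1-\theta^2}$. Put
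$$a=1-2\Phi,\qquad b=\Phi(1-\Phi)/\varphi .$$
The FGM family has copula density $1+\theta a(x)a(y)$, and $\Phi(H_\theta(x,y))=\Phi(x)+\theta\varphi(x)b(x)a(y)$.

### 2.2. Models of Computation

A *statistical query (SQ) algorithm* with tolerance $\tau$ adaptively chooses functions $f$ with values in $[-1,1]$. For each it receives an arbitrary number within $\tau$ of $\mathbb E f(X)$ (Kearns, 1998). This models procedures that evaluate averages, such as estimating equations, with $\tau$ in the role of $n^{-1/2}$. The *cost* is the larger of $1/\tau$ and the number of queries.

A *polynomial-time estimator* uses a number of observations, bits of precision and operations that is polynomial in $d$. For these estimators we need a hardness hypothesis. For a unit vector $s\in\mathbb R^m$, let $Q_s$ be the law of
$$(x,\phi),\qquad \phi=m\langle s,x\rangle+\beta\zeta_0 \bmod 2\pi,$$
where $x\sim\mathcal N(0,I_m)$ and $\zeta_0\sim\mathcal N(0,1)$ are independent. Under $Q_0$, the phase $\phi$ is uniform and independent of $x$.

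**(H)** Fix $B\ge1$, let $\beta=m^{-B}$, and draw $s$ uniformly. Every polynomial-size randomized circuit has advantage $o(1)$ in distinguishing samples of $Q_s$ from samples of $Q_0$.

This is CLWE with frequency $m/\sqrt{2\pi}$. For polynomial frequencies of at least $2\sqrt m$ and inverse polynomial noise, Bruna et al. (2021, Corollary 3.2) give a quantum polynomial-time reduction to CLWE from worst-case GapSVP with polynomial approximation factors.

## 3. Theoretical Results on Efficient Estimation in Vine Copulas

A family indexed by $|\theta|\le1/4$, with independence at $\theta=0$, is *regular* if the following hold for some constant $K$, where $W=1+|x|+|y|$.

- **(A1)** Both $h$-functions satisfy $|\partial_xH_\theta-1|+|\partial_yH_\theta|\le K|\theta|$ and $|\partial_\theta H_\theta|\le KW$.
- **(A2)** The function $\ell$ is $C^3$ in $(\theta,x,y)$, and its derivatives of orders one to three are bounded by $KW^2$.
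- **(A3)** For all $\theta,\theta^*$, we have $\operatorname{sign}(\theta-\theta^*)\,\mathbb E_{\theta^*}\dot\ell_\theta\le-|\theta-\theta^*|/K$.

The Gaussian and FGM families are regular (Lemma 1). In statements about running time, we also require that scores and $h$-functions can be evaluated in polynomial time.

Fix a nonincreasing sequence $0<\delta_t\le1/8$. A vine is *admissible* if $|\theta^*_e|\le\delta_t$ for every edge $e$ in tree $t$. Put
$$\Lambda_d=\sum_{t\le d}\delta_t,\qquad r_n=\sqrt{d^2(d+\ln n)/n}.$$
The positive constants $c,C$ may change between occurrences. They depend only on $K$ and on the numbers $R$ and $k$ below.

### 3.1. Upper Bounds

The stepwise estimator $\hat\theta$ takes, on each edge, a root of the score equation in $[-1/4,1/4]$, or zero if there is none.

**Theorem 1** (Stepwise estimator). *For every admissible R-vine with regular families, with probability at least $1-2/n$,*
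$$\|\hat\theta-\theta^*\|_\infty\le Cd^2e^{C\Lambda_d}\,r_n .$$
*This remains true if the roots are located by bisection to accuracy $1/n$. With $O(d^2\ln(1/\tau))$ statistical queries of tolerance $\tau\le1/2$, it holds with $\sqrt\tau$ in place of $r_n$.*

If $\delta_t=O(1/t)$, then $e^{C\Lambda_d}$ is polynomial in $d$. We have not optimized the polynomial factors. Exhaustive search removes the exponential factor altogether.

**Proposition 1.** *There is an estimator $\tilde\theta$ such that, for every admissible R-vine with regular families, $\|\tilde\theta-\theta^*\|_\infty\le Cr_n^{1/3}$ with probability at least $1-1/n$.*

### 3.2. Lower Bounds for Regular Families

Fix an integer $R\ge3$. Let $\varphi_\theta$ be the standard bivariate normal density with correlation $\theta$. The *rippled family* has joint density
$$\varphi_\theta(x,y)+\kappa\,\theta^{2R+2}\,x\,e^{-x^2-y^2}\sin(y/\theta) \tag{1}$$
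on the normal scale. For a small constant $\kappa>0$, it is regular and of class $C^R$ (Lemma 1).

An estimator *fails* on a class of vines if, for some member, its error in $\theta_{1d}$ exceeds $\delta_d/15$ with probability at least $1/3$. For an SQ algorithm, this refers to some valid choice of answers. For comparison, the constant estimate zero has error at most $\delta_{d-1}$.

**Theorem 2** (Lower bound at the threshold). *Suppose that $t\delta_t$ is nondecreasing and unbounded. For each large $d$, there is an edge of the D-vine with the following property. On the admissible D-vines with family (1) on that edge and the Gaussian family elsewhere,*

*(a) every SQ algorithm of cost at most $e^{c\Lambda_d}$ fails;*

*(b) under (H), every polynomial-time estimator fails for all large $d$.*

Here $\ln d=o(\Lambda_d)$. Theorems 1 and 2(a) therefore determine the SQ cost on this class as $e^{\Theta(\Lambda_d)}$, and the stepwise estimator attains it.

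Call $(\delta_t)$ *tractable* if the following holds for every finite list of regular families. Some polynomial-time estimator has maximum error at most $d^{-2}$, with probability above $2/3$, on all admissible vines of large dimension built from the list. Theorems 1 and 2(b) give a dichotomy.

**Corollary 1.** *Assume (H), and let $t\delta_t$ be monotone. Then $(\delta_t)$ is tractable if and only if $\delta_t=O(1/t)$.*

The idea of the proof is that many weak Gaussian edges can together tie two linear combinations of conditional variables to precision $e^{-c\Lambda_d}$. At that precision the ripple matters. To remove it, an estimator must learn a periodic function of parameters that are too small to estimate directly.

### 3.3. Lower Bounds for Gaussian and FGM Pair Copulas

If every edge is Gaussian, sample partial correlations estimate the parameters with polynomially many observations, whatever the decay. Allowing FGM edges changes this.

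**Theorem 3** (Standard families). *Let $\delta_t=t^{-k}/8$ with $0\le k<1/2$. For each large $d$, there is an assignment of Gaussian and FGM families to the edges of the D-vine such that, on the resulting admissible vines,*

*(a) every SQ algorithm of cost at most $\exp(d^{c})$ fails;*

*(b) under (H), every polynomial-time estimator fails for all large $d$.*

No single pair copula oscillates here. The periodic signal is assembled from polynomially many FGM edges. Products are formed by commutators of their transformations, in the spirit of Barrington (1989) and Ben-Or and Cleve (1992).

## 4. Discussion

The decay required by Gauss and Nagler (2025) reflects a computational obstacle. Proposition 1 shows that the data contain enough information without any decay. Under (H), however, no polynomial-time theory covering all regular families can allow $t\delta_t$ to increase to infinity.

The lower bounds are asymptotic and concern the worst case. The hard vines are badly conditioned, and additional structure can make estimation easy, as in the purely Gaussian case. We do not prove hardness for pure FGM vines. For vines that mix Gaussian and FGM edges, the range $1/2\le k<1$ remains open.

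## Appendix A. Proofs of the Main Results

We write TV for total variation distance. For a D-vine $A=(A_1,\dots,A_l)$, put
$$F(A)=(A_{i|1,\dots,i-1})_i,\qquad G(A)=(A_{i|i+1,\dots,l})_i .$$
Both are standard normal vectors and bijective functions of $A$. Let $\mathcal F(A)$ and $\mathcal G(A)$ be the linear spans of their coordinates.

### A.1. Proof of Theorem 1

We may assume $r_n\le c$. Let $x_e(\theta),y_e(\theta)$ be the arguments of edge $e$ computed with parameter $\theta$, and put $\psi_e(\theta)=\dot\ell_{\theta_e}(x_e(\theta),y_e(\theta))$. By (A1) and induction, these arguments and their Lipschitz constants in $\theta$ are at most $C^d(1+\|X\|_\infty)$. By (A2),
$$\psi_e\text{ and the log-likelihood are }C^d(1+\|X\|_\infty)^3\text{-Lipschitz in }\theta. \tag{2}$$

Let $E_t(\theta)$ be the largest sub-Gaussian norm of $x_e(\theta)-x_e(\theta^*)$ and $y_e(\theta)-y_e(\theta^*)$ in tree $t$. It depends only on the parameters of earlier trees, and $E_1=0$. Let $\varepsilon_t$ be the largest parameter error in tree $t$. If $E_t\le1$, then (A1) gives
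$$E_{t+1}\le(1+2K\delta_t)E_t+C\varepsilon_t. \tag{3}$$

For $e$ in tree $t$, the variables $\psi_e(\theta)$ have bounded sub-exponential norm on $\{E_t\le1\}$. Cover this set by a net of mesh $C^{-d}n^{-2}$ with $\exp(Cd^2(d+\ln n))$ points. Apply Bernstein's inequality on the net, and Markov's inequality to the sample mean of the Lipschitz constant in (2). With probability at least $1-2/n$, the sample mean of $\psi_e(\theta)$ is within $Cr_n$ of its expectation for all such $e$ and $\theta$.

Next we use the orthogonality at independence that Gauss and Nagler (2025) exploit for FGM vines. Let $e=(i,j;D)$ have true arguments $x,y$ and errors $\Delta x,\Delta y$. The variable $y'=X_{j|D\cup\{i\}}$ is independent of $(x,\Delta x)$, and $|y'-y|\le K\delta_tW$. Uniform margins give $\int\dot\ell_0(x,y)\varphi(y)\,dy=0$ for all $x$. Hence $\mathbb E[\partial_x\dot\ell_0(x,y')\Delta x]=0$, and likewise for the other argument. Taylor's formula, (A2) and Hölder's inequality yield
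$$|\mathbb E\psi_e(\theta)-\mathbb E\dot\ell_{\theta_e}(x,y)|\le CE_t\,(\delta_t+|\theta_e-\theta_e^*|+E_t).$$

Suppose $E_t(\hat\theta)\le c/d$. By (A3), the empirical score has the sign of $\theta_e^*-\theta_e$ whenever
$$|\theta_e-\theta^*_e|>C\{r_n+(\delta_t+1/d)E_t\}.$$
So a root exists and every root lies in the remaining interval. Bisection ends within $1/n$ of that interval. Now (3) gives $E_{t+1}\le(1+C\delta_t+C/d)E_t+Cr_n$.

By induction, $E_t$ and $\varepsilon_t$ are at most $Cde^{C\Lambda_d}r_n$, provided this number is at most $c/d$. Otherwise the claimed bound is trivial.

Finally, one statistical query to $\psi_e$ truncated at $\pm\tau^{-1/2}$, rescaled, gives $\mathbb E\psi_e$ within $C\sqrt\tau$. The same bisection argument applies. ∎

### A.2. Proof of Proposition 1

By (2), the model has a $1/n$-net in TV with $\exp(Cd^2(d+\ln n))$ densities $f_i$. The minimum distance estimator of Yatracos (1985) has TV error at most $3/n$ plus twice the largest empirical deviation over the sets $\{f_i>f_j\}$. By Hoeffding's inequality, this is at most $Cr_n$ with probability $1-1/n$.

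It remains to show that two vines at TV distance $v$ have parameters within $Cv^{1/3}$. Couple them maximally, and let $(x,y)$ and $(x',y')$ be their arguments on one edge. Their conditional laws have mean TV distance at most $2v$. Hence $\mathbb E|\Phi(x)-\Phi(x')|\le3v$, and likewise for $y$. By (A3),
$$|\theta_e-\theta'_e|\le K\,\mathbb E|\dot\ell_{\theta'_e}(x,y)-\dot\ell_{\theta'_e}(x',y')|.$$
By (A2), the event that $\varphi\ge\sqrt v$ at all four arguments contributes $O(\sqrt v\ln(e/v))$. Its complement has probability $O(\sqrt v)$ and contributes $O(v^{1/3})$ by Hölder's inequality. ∎

### A.3. Carriers and Amplification

Both lower bounds start from a vine in which a tiny periodic signal is hidden.

**Definition.** A *carrier* with amplitude $\nu$ and accuracy $\beta$ consists of D-vines $A$ indexed by unit vectors $s\in\mathbb R^m$, with common dimension and families, and unit-variance elements $Z^s(A)\in\mathcal G(A)$. There must also be a random vector $A^0$ and functions $Z^0,M,\chi$ of $A^0$, none depending on $s$, such that:

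- **(C1)** $A^0$ has a subvector $x\sim\mathcal N(0,I_m)$, and $\mathrm{TV}(A,A^0)\le C\beta$.
- **(C2)** $\mathbb E\min\{1,\ \nu^{-1}|Z^s(A^0)-Z^0-\nu M\cos(m\langle s,x\rangle+\chi)|\}\le C\beta$.
- **(C3)** $\mathbb E|M|\le C$, and $\mathbb P(|M|<u)\le Cu^c$ for all $u>0$.
- **(C4)** Sampling $A^0$ given $x$ and evaluating $Z^0,M,\chi$ take polynomial time.

Assume that $t\delta_t$ is nondecreasing and unbounded. Let $m_0\le d/2$ be large, with $d=m_0+2T$. For $j\le T$, put
$$\lambda_j=\delta_{m_0+2j},\qquad \alpha_j=\prod_{i\le j}(1+\lambda_i)^{-1},\qquad w_j=\sqrt{\lambda_j\alpha_j}.$$
Then $\sum_{i\le j}w_i^2=1-\alpha_j$ and $w_1^2\ge1/d$. Put $\rho=1-\alpha_T$, $\sigma=\sqrt{1-\rho^2}$ and
$$\nu=\frac{\sigma\sqrt\rho}{w_1\sqrt\beta}\le\sqrt{2d\alpha_T/\beta}. \tag{4}$$

**Proposition 2.** *Let $\sigma\le\beta\le1/2$. Suppose there is a carrier of dimension $m_0$, amplitude (4) and accuracy $\beta$, with parameters bounded by $\delta_d$. Then there are admissible D-vines $P_{s,0},P_{s,1}$, Gaussian outside the carrier, with $\theta_{1d}=0$ and $\theta_{1d}\ge\delta_d/6$, respectively. There are also polynomial-time randomized maps $\mathcal R_0,\mathcal R_1$, not depending on $s$, such that*
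$$\mathrm{TV}(\mathcal R_\iota Q_s,P_{s,\iota})\le C\beta^c,\qquad \mathrm{TV}(\mathcal R_0Q_0,\mathcal R_1Q_0)\le C\beta^c. \tag{5}$$

*Proof.* **The vines.** Let $Z_1=Z^s(A)$, and let $Z_2,\dots,Z_T,\zeta,\zeta'$ be independent standard normal variables, independent of $A$. For $\iota\in\{0,1\}$, put $w_{T+1}=\iota w_T/2$ and $\vartheta=\sqrt\rho\,w_{T+1}/\sigma\le1/4$. Define
$$u=\rho^{-1/2}\sum_{i\le T}w_iZ_i,\qquad u'=\rho u+\sigma\zeta,\qquad Z'_{T+1}=\vartheta(\sigma u-\rho\zeta)+\sqrt{1-\vartheta^2}\,\zeta'. \tag{6}$$
Let $(Z'_1,\dots,Z'_T)$ have component $u'$ in the direction $(w_1,\dots,w_T)$ and independent standard normal components orthogonal to it. Let $P_{s,\iota}$ be the law of
$$(Z_T,\dots,Z_2,\ A,\ Z'_1,\dots,Z'_{T+1}).$$
The $Z'_j$ are independent standard normal, and $\operatorname{Cov}(Z_i,Z'_j)=w_iw_j$. By Lemma 2, this is a D-vine whose new edges are Gaussian.

**Admissibility.** Consider two standard normal vectors with cross-covariance $\mathbf a\mathbf b^\top$, and put $\Delta=1-|\mathbf a|^2|\mathbf b|^2$. Inverting their joint covariance shows that coordinates $i$ and $j$ have partial correlation
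$$\frac{\mathbf a_i\mathbf b_j}{\sqrt{(\Delta+|\mathbf b|^2\mathbf a_i^2)(\Delta+|\mathbf a|^2\mathbf b_j^2)}} \tag{7}$$
given all the others. For the edge between $Z_i$ and $Z'_j$, we have $|\mathbf a|^2=1-\alpha_i$ and $|\mathbf b|^2=1-\alpha_j$, where $\alpha_{T+1}=\alpha_T-w_{T+1}^2>0$. So its parameter is at most $w_iw_j/\max(\alpha_i,\alpha_j)$. The bound for $i=1$ also covers each coordinate of $G(A)$, whose weight is at most $w_1$ in absolute value and for which $|\mathbf a|^2\le1-\alpha_1$.

For $t\ge m_0$ we have $t\delta_t\ge4$, so $\delta_{t-2}/\delta_t\le t/(t-2)\le1+\delta_t$. Hence $\lambda_j/\alpha_j$ is nondecreasing, which gives $w_iw_j/\alpha_i\le\lambda_j$ for $i\le j\le T$. For $j\le T$, the parameter is therefore at most $\lambda_{\max(i,j)}$, and its tree level is below $m_0+2\max(i,j)$. For $j=T+1$, it is at most $\lambda_T/2=\delta_d/2$. The vine is admissible.

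On the last edge, both factors under the root in (7) are at most $3\alpha_T$. Thus $\theta_{1d}=0$ for $\iota=0$, and $\theta_{1d}\ge\delta_d/6$ for $\iota=1$.

**The maps.** Given $(x,\phi)$, the map $\mathcal R_\iota$ samples $A^0$ given $x$. It then follows the construction above, with $A^0$ for $A$ and with two replacements:
$$Z_1=Z^0+\nu M\cos(\phi+\chi),\qquad Z'_{T+1}=-\vartheta\zeta+\sqrt{1-\vartheta^2}\,\zeta'.$$
Making the second replacement in $P_{s,\iota}$ costs $O(\sigma)$ in TV. Replacing $A$ by $A^0$ then costs $O(\beta)$. By (4), changing $Z_1$ by $v$ shifts $u'/\sigma$ by at most $|v|/(\nu\sqrt\beta)$. Given $Z'_{T+1}$, the noise $\zeta$ is normal with variance at least $1/2$. Under $Q_s$, (C2) and (C3) show that the first replacement costs $O(\sqrt\beta)$. This proves the first bound in (5).

Under $Q_0$, condition on everything except $\phi$. Then $u'$ has an arcsine law of half-width $\rho\sigma|M|/\sqrt\beta$. Shifting an arcsine law of half-width one by $v$ changes it by $O(\sqrt{|v|})$ in TV. So deleting $\sigma\zeta$ from $u'$ costs at most
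$$\mathbb E\min\{1,\ C(\sqrt\beta\,|\zeta|/|M|)^{1/2}\}\le C\beta^c,$$
by (C3). After this deletion, $Z'_{T+1}$ is standard normal and independent of the other outputs, for both values of $\iota$. This proves the second bound. ∎

For the carriers below, the maps use polynomially many arithmetic operations and evaluations of standard analytic functions. Their constants are at most exponentially large and can be built into a circuit. Every output coordinate has a bounded density. Polynomial working precision therefore reproduces any prescribed polynomial number of output bits, outside an event of negligible probability.

### A.4. Proof of Theorem 2

Let $m$ be the least integer of the same parity as $d$ with $m\ge\sqrt d+\Lambda_d$, and put $m_0=m+2$. Since $t\delta_t$ is nondecreasing, $\sum_{t\le\sqrt d}\delta_t\le(1/2+o(1))\Lambda_d$. The further terms up to $m_0+1$ contribute at most $\Lambda_d/8+O(1)$. Hence $\sum_j\lambda_j\ge\Lambda_d/6$ and $\alpha_T\le e^{-\Lambda_d/7}$ for large $d$.

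Let $c_1=1/(80R+80)$ and $e^{-c_1\Lambda_d}\le\beta\le1/2$. Since $\ln d=o(\Lambda_d)$, we have $\sigma\le\beta$, and (4) gives $\nu\le e^{-\Lambda_d/20}$. Define $\theta$ and $\epsilon$ by
$$\theta^{2R+2}=\nu,\qquad \epsilon/\bar\epsilon=m\theta,\qquad \bar\epsilon=\sqrt{1-\epsilon^2}.$$
Both are at most $\min(\beta,\delta_d)$ for large $d$.

Take $A=(q,x,z)$ as follows. The vector $(x,z)$ is Gaussian with $z=\bar\epsilon y+\epsilon\langle s,x\rangle$, where $y=z_{|x}$ is independent of $x\sim\mathcal N(0,I_m)$. The variable $q$ is independent of $x$. The edge $(q,z;x)$ carries family (1) with parameter $\theta$. The Gaussian parameters are at most $\epsilon$ by Lemma 3(i).

Let $A^0$ be standard normal. Then $\mathrm{TV}(A,A^0)=O(\epsilon+\theta)$, which gives (C1).

The variables $H_\theta(q,y)$ and $y$ are orthonormal in $\mathcal G(A)$. Put $Z^s=\sqrt{1-\theta^2}\,H_\theta(q,y)+\theta y$. By Lemma 1,
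$$Z^s=q-\nu\pi\kappa\,e^{-(q^2+y^2)/2}\sin(y/\theta)+O(\nu\theta),\qquad y/\theta=z/(\theta\bar\epsilon)-m\langle s,x\rangle .$$
Since $\mathbb E|y-z|=O(\epsilon)$, condition (C2) holds with
$$Z^0=q,\qquad M=\pi\kappa\,e^{-(q^2+z^2)/2},\qquad \chi=-z/(\theta\bar\epsilon)-\pi/2 .$$
The variable $M$ is uniform on $(0,\pi\kappa)$, so (C3) holds, and (C4) is clear.

Now apply Proposition 2 and Lemma 4. For (a), take $\beta=e^{-c_1\Lambda_d}\ge e^{-m/10}$. For (b), take $\beta=m^{-B}$, which is allowed for every fixed $B$. ∎

### A.5. Proof of Theorem 3

**Proposition 3.** *There is an absolute constant $C_0$ with the following property. Let $m$ be large, $e^{-m/10}\le\delta\le1/8$ and $0<\nu\le\exp(-m^{C_0})$. Then there is a carrier with Gaussian and FGM edges, parameters bounded by $\delta$, amplitude $\nu$ and accuracy $e^{-m/2}$. Its dimension is at most $m^{C_0}\delta^{-2}$, and its dimension and families do not depend on $\nu$.*

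To deduce Theorem 3, take $\delta=\delta_d$ and $m=\lfloor d^{(1-2k)/(4C_0)}\rfloor$. Then $m_0=o(d)$, and we append an independent variable if needed for parity. We have $\alpha_T\le\exp(-c\sqrt d)$ and $m^{C_0}\le d^{1/4}$. So for $e^{-m/10}\le\beta\le1/2$, the amplitude (4) is small enough and $\sigma\le\beta$. Proposition 2 and Lemma 4 give both claims.

*Proof of Proposition 3.* Put $\epsilon=e^{-m}$ and $\bar\epsilon=\sqrt{1-\epsilon^2}$. Take $J,\mathbf e_j,\pi_j$ from Lemma 5, and $k_0,\Gamma,S,\mathcal T_j$ from Lemma 6. The words $\mathcal T_j$ act on a vector $v$ whose coordinates include $z$, $\mathbf z=(z_0,z_1,z_2)$, $q$ and $q'$. Set
$$h=\Gamma^{-8},\qquad \eta=h^{k_0+1/2},\qquad \bar\eta=\sqrt{1-\eta^2},\qquad \theta=\nu\sqrt{2Jh}.$$
For large $C_0$ we have $\theta\le\eta^2$. Let $\Sigma_s$ be the covariance matrix for $(x,v)$ that equals the identity except for $\operatorname{Cov}(x,z)=\epsilon s$. Write $y=(z-\epsilon\langle s,x\rangle)/\bar\epsilon$.

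**Links.** Let $A,B$ be D-vines. Let $Y,Y'$ be vectors with entries in $\mathcal G(A),\mathcal F(B)$, respectively, and with the same nonsingular covariance $\Sigma$. To *link* $Y$ to $Y'$ is to multiply the product density of $(A,B)$ by
$$\eta^{-\dim Y}\exp\Big(\tfrac12|Y'|^2_\Sigma-\tfrac1{2\eta^2}|Y'-\bar\eta Y|_\Sigma^2\Big),\qquad |Y|^2_\Sigma=Y^\top\Sigma^{-1}Y. \tag{8}$$
Thus $Y'=\bar\eta Y+\eta\zeta$, with $\zeta\sim\mathcal N(0,\Sigma)$ independent of $A$. By Lemma 2, $(A,B)$ is a D-vine. The space $\mathcal G(A,B)$ is the orthogonal sum of $\mathcal G(B)$, the part of $\mathcal G(A)$ orthogonal to $Y$, and the span of $Y-\bar\eta Y'$.

To *transfer* $Y$ to $Y'$, we insert a pad from Lemma 3(ii), link $Y$ to its average $\bar P$, and link $\bar P$ to $Y'$. This adds at most $m^C\delta^{-2}$ variables and creates only parameters bounded by $\delta$.

**The chain.** We append blocks from left to right. Throughout we keep a *register* $Y=(Y_x,Y_v)$ with covariance $\Sigma_s$, whose entries lie in $\mathcal G$ of the current vine. The first block is $\mathcal N(0,\Sigma_s)$ and is itself the register. There are two kinds of steps.

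A *gate step* applies one gate of Lemma 6. The new block $B$ has the dimension of $v$. Its coordinates are independent, except for one adjacent FGM pair in the case of an FGM gate. Transfer $Y_v$ to $F(B)$. The new $Y_v$ is the gate applied to $F(B)$, which is either $G(B)$ or a rotation of $B$. Define the new $Y_x$ by keeping $Y_x-\epsilon sY_z$ unchanged. This difference is orthogonal to the transferred vector, so it remains in $\mathcal G$, and the new register has covariance $\Sigma_s$.

A *read step* with index $j$ starts from an $\mathcal N(0,\Sigma_s)$ vector. List it in an orthonormal basis that does not depend on $s$ and begins with $q,x,l$. Here $l$ is the normalized version of $\langle\mathbf e_j,(z/\bar\epsilon,\mathbf z)\rangle$, so that $l_{|x}=\langle\mathbf e_j,(y,\mathbf z)\rangle$. In this Gaussian D-vine, replace the independence copula on the edge $(q,l;x)$ by FGM$(\theta)$. Call the result $B$.

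For $\theta=0$, fixed linear maps recover $(x,v)$ from $F(B)$ and from $G(B)$. Apply the same maps to the actual $F(B)$ and $G(B)$, and call the results the input and the output. Transfer $Y$ to the input, and take the output as the new register. The input differs from the block's values $(x,v)$ by $O(\theta)$. The output equals $(x,v)$, except that by Lemma 1 its $q$-coordinate is
$$H_\theta(q,l_{|x})=q+\theta\Psi_j+O(\theta^2(1+|q|)),\qquad \Psi_j=b(q)\,a(\langle\mathbf e_j,(y,\mathbf z)\rangle). \tag{9}$$

For $j=1,\dots,J$, perform read step $j$, then the gates of $\mathcal T_j$, then read step $j$ again. Finish with an identity gate. This defines $A$. All parameters inside blocks and pads are at most $e^{-m}\le\delta$, by Lemmas 3(i) and 6.

After each read, the next link creates the residual $\xi=(Y_q-\bar\eta\bar P_q)/\eta$. It has unit variance. It is orthogonal to the earlier residuals and to every vector linked later, so it remains in $\mathcal G$. Let $\xi_j^-$ and $\xi_j^+$ belong to the two reads with index $j$, and put
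$$Z^s=(2J)^{-1/2}\sum_j(\xi_j^+-\xi_j^-).$$

**The reference law.** Let $A^0$ be the same construction with $s=0$ and $\theta=0$. From now on, $(x,v)$ denotes its first block. It can be sampled step by step: each link adds noise, and each gate applies its map.

Let $\mathcal E$ be the event that $S(v)\in[1/2,2]$ and that $|\langle s,x\rangle|$, all coordinates of $A^0$ and all coordinates of the link noises are bounded by $m$. Then $\mathbb P(\mathcal E^c)=O(e^{-m})$. On $\mathcal E$, a link moves the state by at most $m^C\eta$ and a gate moves it by at most $\Gamma h$. So the state stays within $m^C\Gamma h$ of $(x,v)$.

The product of the gates' Lipschitz constants is at most 2, and $\Gamma h^{k_0+1}\le\eta$. By Lemma 6, the states in the two read blocks with index $j$ satisfy
$$v^+=v^-+h^{k_0}(S\pi_jV_{qq'})(v^-)+O(m^C\eta),\qquad x^+=x^-+O(m^C\eta). \tag{10}$$
In particular, a complete word changes $z$ by only $O(m^C\eta)$.

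**Condition (C1).** Compare the densities of $A$ and $A^0$ at a point of $\mathcal E$. Each is a product of block densities, pad densities and factors (8). The log-density of each block or pad vector changes by $O(m^C\epsilon)$.

As functions of the data, the linked vectors differ in two ways. Read blocks contribute $O(\theta)$. In addition, $Y_x$ differs by $\epsilon s$ times the change in $z$ since the last read. But $Y_x$ is linked only in read steps, never during a word. By (10), both differences are $O(m^C\epsilon\eta)$.

The logarithm of each factor (8) therefore changes by $O(m^C\epsilon)$. There are at most $m^Ce^{m/5}$ factors in all, so $\mathrm{TV}(A,A^0)=O(e^{-m/2})$.

**Conditions (C2)–(C4).** On $\mathcal E$, Taylor's formula and (10) give
$$\Psi_j^+-\Psi_j^-=h^{k_0}\Big\{S\pi_j\,b(q)b'(q)a(q')\,a(\langle\mathbf e_j,(y,\mathbf z)\rangle)+O(m^C\sqrt h)\Big\},$$
with the main term evaluated at the first block. Let $Z^0$ be $Z^s$ with $\theta=0$. It is a linear function of the data that does not depend on $s$. Note that $\theta h^{k_0}/(\eta\sqrt{2J})=\nu$. By (9) and Lemma 5,
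$$Z^s(A^0)=Z^0+\nu\{M\cos(m\langle s,x\rangle)+O(e^{-m})\},\qquad M=S\,b(q)b'(q)a(q')\,z_2\varphi(z_0).$$
This is (C2) with $\chi=0$.

Clip $S$ to $[1/2,2]$ in the definition of $M$, which changes nothing on $\mathcal E$. The function $bb'$ is analytic, and Mills' ratio gives $bb'(q)\sim-q^{-3}$ as $|q|\to\infty$. It is thus bounded and has finitely many zeros, each of finite order. So each of the independent factors $bb'(q)$, $a(q')$, $z_2$ and $\varphi(z_0)$ satisfies (C3), and hence $M$ does. Condition (C4) holds by construction. ∎

## Appendix B. Lemmas

**Lemma 1.** *The Gaussian and FGM families are regular. For FGM,*
$$|H_\theta(x,y)-x|\le C|\theta|,\qquad H_\theta(x,y)=x+\theta b(x)a(y)+O(\theta^2(1+|x|)).$$
*For small $\kappa$, family (1) is a regular $C^R$ family, and uniformly in $x,y$,*
$$\sqrt{1-\theta^2}\,H_\theta(x,y)+\theta y=x-\pi\kappa\theta^{2R+2}e^{-(x^2+y^2)/2}\sin(y/\theta)+O(|\theta|^{2R+3}).$$

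*Proof.* For the Gaussian family, (A1) and (A2) are immediate. Also $\mathbb E_{\theta^*}\dot\ell_\theta=(\theta^*-\theta)(1+\theta^2)/(1-\theta^2)^2$.

For FGM, (A2) is immediate. With $v=a(x)a(y)$, we have $\mathbb E_{\theta^*}\dot\ell_\theta=(\theta^*-\theta)\mathbb E_0[v^2/(1+\theta v)]$, which gives (A3). The function $\varphi\circ\Phi^{-1}$ is concave and vanishes at 0 and 1. Since $|\Phi(H_\theta)-\Phi(x)|\le|\theta|\min(\Phi(x),1-\Phi(x))$, it follows that $|\varphi(H_\theta)/\varphi(x)-1|\le|\theta|$. The function $b$ is bounded, so differentiating the formula for $\Phi(H_\theta)$ gives (A1) with $\partial_\theta H_\theta$ bounded. The expansion follows from $\partial_\theta^2H_\theta=H_\theta(\partial_\theta H_\theta)^2$.

The perturbation in (1) is odd in each variable, so it preserves the margins. We have $\varphi_\theta\ge ce^{-2(x^2+y^2)/3}$. The ratio of the perturbation to $\varphi_\theta$ is therefore $C^R$, and it is $O(\kappa\theta^2)$ together with its derivatives up to order $R$. This gives positivity and (A2). The derivative $\partial_{\theta^*}\mathbb E_{\theta^*}\dot\ell_\theta$ differs from its Gaussian value by $O(\kappa)$, which gives (A3).

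Let $x'$ be the Gaussian $h$-function. Then $x'^2/2\le2x^2/3+y^2/6$ and
$$\Phi(H_\theta)-\Phi(x')=-\kappa\theta^{2R+2}\sqrt{\pi/2}\;e^{-x^2-y^2/2}\sin(y/\theta).$$
This difference and its first derivatives are $O(\kappa\theta^{2R}e^{-(x^2+y^2)/4}\varphi(x'))$. The analogous bound holds for the other $h$-function, because $|\int_{-\infty}^ye^{-t^2}\sin(t/\theta)\,dt|\le Ce^{-y^2}$. Implicit differentiation gives (A1). Expanding $\Phi^{-1}$ at $\Phi(x')$ gives the last formula. ∎

**Lemma 2.** *Let $A,B$ be D-vines, coupled so that $(G(A),F(B))$ is a nondegenerate Gaussian vector. Then $(A,B)$ is a D-vine. Each edge between $A$ and $B$ is Gaussian, and its parameter is the corresponding partial correlation of $(G(A),F(B))$. Moreover,*
$$\mathcal G(A,B)=\mathcal G(B)\oplus\{Y-\mathbb E[Y\mid B]:Y\in\mathcal G(A)\}.$$

*Proof.* Conditioning on the variables between $A_i$ and $B_j$ is the same as conditioning on the coordinates between $G(A)_i$ and $F(B)_j$. Given these, $G(A)_i$ is an increasing function of $A_i$, and $F(B)_j$ is an increasing function of $B_j$. Such maps preserve conditional copulas and conditional probability transforms. ∎

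**Lemma 3.** *(i) Suppose $(1-\epsilon)\Sigma_0\preceq\Sigma\preceq(1+\epsilon)\Sigma_0$, with $\Sigma_0$ positive definite and block diagonal. Then every partial correlation of $\Sigma$ between different blocks is at most $\epsilon$ in absolute value.*

*(ii) Let $T_0=\lceil2\delta^{-2}\ln(1/(\eta\delta))\rceil$. A pad consists of independent $\mathcal N(0,\Sigma)$ vectors $P_t$, $|t|\le T_0$. Its average is $\bar P=\sum_t\omega_tP_t$, where $\omega_t^2=c_0(1-\delta^2)^{|t|}$ and $\sum_t\omega_t^2=1$. Linking a vector to $\bar P$, or $\bar P$ to a vector in the next block, creates only parameters bounded by $\delta$.*

*Proof.* (i) Principal submatrices and Schur complements preserve the order. After rescaling, the relevant $2\times2$ conditional covariance therefore has eigenvalues $\mu_1,\mu_2\in[1-\epsilon,1+\epsilon]$. Its correlation $r$ satisfies $1-r^2\ge4\mu_1\mu_2/(\mu_1+\mu_2)^2\ge1-\epsilon^2$.

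(ii) Suppose $Y$ is linked to $\bar P$. Given the $P_{t'}$ with $t'<t$, it has covariance $\Delta_t\Sigma$, where $\Delta_t=\eta^2+\bar\eta^2\sum_{t\le t'\le T_0}\omega_{t'}^2$. The omitted geometric tail beyond $T_0$ is at most $\eta^2$, so $\Delta_t\ge\bar\eta^2\omega_t^2/\delta^2$. The conditional canonical correlations of $G(A)$ and $P_t$ are thus at most $\bar\eta\omega_t/\sqrt{\Delta_t}\le\delta$. Apply (i) and Lemma 2.

The second link is symmetric. Its edges to variables left of the pad have parameter zero. ∎

**Lemma 4.** *Suppose the conclusion of Proposition 2 holds for all large $d$, with $d^c\le m\le d$.*

*(a) If $e^{-m/10}\le\beta\to0$, then every SQ algorithm of cost at most $\beta^{-c'}$ fails for large $d$, for a constant $c'>0$.*

*(b) If it holds with $\beta=m^{-B}$ for every $B$, and (H) holds, then every polynomial-time estimator fails for large $d$.*

*Proof.* (a) We use the standard correlation argument (Feldman et al., 2017). Choose $\lceil e^{m/2}\rceil$ unit vectors at mutual distance at least $1/2$. Put $f_s=dQ_s/dQ_0-1$. Fourier expansion in $\phi$ gives
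$$\mathbb E_{Q_0}[f_sf_{s'}]=\sum_{j\ne0}\exp\big(-j^2\beta^2-j^2m^2|s-s'|^2/2\big).$$
This is at most $2/\beta$ for $s=s'$ and at most $3e^{-m^2/8}$ otherwise. So the Gram matrix has norm at most $3/\beta$. For any $|g|\le1$, at most $12/(\beta\tau^2)$ of the vectors can therefore have $|\mathbb E_{Q_s}g-\mathbb E_{Q_0}g|>\tau/2$.

Let $\tau=\beta^{c/2}$, with $c\le1$ from (5). Answer each query by its mean under $\mathcal R_0Q_0$ whenever that answer is valid. Fix the algorithm's randomness. By (5), these answers are valid for all of its at most $1/\tau$ queries and for both $\iota$, except on a fraction $24e^{-m/2}/(\beta\tau^3)=o(1)$ of the vectors $s$. One output cannot be within $\delta_d/15$ of both values of $\theta_{1d}$. The average success probability is thus at most $1/2+o(1)$.

(b) Suppose an estimator with sample size $n=\mathrm{poly}(d)$ does not fail for infinitely many $d$. Choose $B$ so that $n\beta^c\to0$. Given $n$ pairs $(x,\phi)$, draw $\iota$ uniformly, apply $\mathcal R_\iota$ to each pair, and run the estimator. Accept if thresholding its estimate at $\delta_d/12$ returns $\iota$. By (5), the acceptance probability is at least $2/3-o(1)$ under every $Q_s$ and at most $1/2+o(1)$ under $Q_0$. This contradicts (H). ∎

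In the last two lemmas, $m$ is large, $\epsilon=e^{-m}$, $\bar\epsilon=\sqrt{1-\epsilon^2}$, and $N$ is the power of two in $[4m^2,8m^2)$. A polynomial is *even* if all its monomials have even total degree.

**Lemma 5.** *There are $J\le m^C$ unit vectors $\mathbf e_j\in\mathbb R^4$ and even real polynomials $\pi_j(z,\mathbf z)$, of degree at most $2N$ and with coefficients bounded by $\exp(m^C)$, such that*
$$\Big|\sum_j\pi_j(z,\mathbf z)\,a(\langle\mathbf e_j,(y,\mathbf z)\rangle)-z_2\varphi(z_0)\cos(mL)\Big|\le e^{-m}$$
*whenever $z=\bar\epsilon y+\epsilon L$ and $|z|,|L|,|z_i|\le m$.*

*Proof.* The Taylor polynomial $p(L)$ of $\cos(mL)$ of degree $2N$ has error at most $(e/8)^{8m^2}$. Substitute $L=(z-\bar\epsilon y)/\epsilon$ and put $\zeta=y+\mathrm iz_1$. Then $p(L)=\sum_{l\le2N}p_l(z,z_1)\zeta^l$, with $\deg p_l\le2N-l$ and coefficients bounded by $\exp(m^C)$.

For $u\in\mathbb C^3$ near zero, define
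$$f(u)=a\Big(\sqrt{1-u_1^2-u_2^2-u_3^2}\;z_0+u_1y+u_2z_1+u_3z_2\Big),\qquad \bar\partial=\partial_1+\mathrm i\partial_2 .$$
The sum $u_1^2+u_2^2$ vanishes in the direction $(1,\mathrm i,0)$. Hence
$$\bar\partial^lf(0)=a^{(l)}(z_0)\zeta^l,\qquad \partial_3\bar\partial^lf(0)=a^{(l+1)}(z_0)z_2\zeta^l .$$
Run the recurrence $a^{(l+1)}=-z_0a^{(l)}-(l-1)a^{(l-1)}$ backwards. This gives $\varphi=-a'/2=A_la^{(l)}+B_la^{(l+1)}$ for every $l\ge0$, with polynomials of degree at most $l$ and coefficients at most $2^l$. Thus
$$z_2\varphi(z_0)p(L)=\sum_lp_l\,\{z_2A_l\,\bar\partial^lf(0)+B_l\,\partial_3\bar\partial^lf(0)\}.$$

Expand the right side in partial derivatives of $f$ and take real parts. The left side and all these derivatives are odd in $(y,z,\mathbf z)$. We may therefore keep only the even parts of the coefficient polynomials, which have degree at most $2N$.

Finally, $f$ is holomorphic and bounded by $e^{Cm^2}$ on $\max_i|u_i|\le1/2$. Replace each derivative by a forward difference with step $\exp(-m^{C'})$. For large $C'$, Cauchy's estimates bound the total error by $e^{-2m}$. The differences use $O(N^3)$ real points $u$, and each gives a unit vector $\mathbf e_j$. ∎

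A *gate* acts on two coordinates $p,q$ of a vector. It is either a rotation by an angle $\theta$, or the map $G\circ F^{-1}$ of an FGM$(\theta)$ pair. Reversing the order of the pair inverts the gate. To first order in $\theta$, the two gates are given by the vector fields
$$\Omega_{pq}=q\,\partial_p-p\,\partial_q,\qquad V_{pq}=b(p)a(q)\,\partial_p-a(p)b(q)\,\partial_q .$$
A *word* is a composition of gates.

**Lemma 6.** *There are $k_0\le m^C$, $\Gamma\in[e^m,\exp(m^C)]$, a vector $v$ consisting of $z,\mathbf z,q,q'$ and at most $m^C$ auxiliary coordinates, and a function $S$ of the auxiliary coordinates, with the following properties.*

*(i) For standard normal $v$, $\mathbb P(S\notin[1/2,2])\le e^{-m}$.*

*(ii) For $0<h\le1/\Gamma$ and each $j$, there is a word $\mathcal T_j$ of at most $m^C$ gates such that, on the cube $\|v\|_\infty\le2m$,*
$$|\mathcal T_j(v)-v-h^{k_0}(S\pi_jV_{qq'})(v)|\le\Gamma h^{k_0+1}.$$

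*(iii) On this cube, each gate has parameter and displacement at most $\Gamma h$ and Lipschitz constant at most $1+\Gamma h$. The fields $S\pi_jV_{qq'}$ and their first derivatives are bounded by $\Gamma$.*

*Proof.* **Two identities.** Put $g=-ba'=2\Phi(1-\Phi)$. For distinct coordinates $u,p,u'$, direct computation gives $[V_{up},V_{pu'}]=g(p)V_{uu'}$. The two $\partial_p$ terms are $\pm b(p)b'(p)a(u)a(u')$ and cancel. Consequently,
$$[f_1V_{up},f_2V_{pu'}]=f_1f_2\,g(p)V_{uu'},\qquad [\mathcal X,f_1V_{uu'}]=(\mathcal Xf_1)V_{uu'}. \tag{11}$$
The first identity holds if $f_1,f_2$ do not involve $u,p,u'$. The second holds if the field $\mathcal X$ does not involve $u,u'$.

**Quadratic coefficients.** Take auxiliary coordinates $p_1,\dots,p_5$. Call $f$ *available* if, for coordinates $u,u'$ not used in forming $f$, the field $fV_{uu'}$ is an iterated bracket of boundedly many gate fields, up to sign.

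The function $g(p_3)$ is available. Put $\mu=b(p_3)g'(p_3)$. Applying $V_{p_3p_i}$ shows that $\mu a(p_i)$ is available for $i=1,2$. Let $w,w'\in\{z,z_0,z_1,z_2\}$. Applying rotations shows that the following are available:
$$\mu a'(p_1)p_2,\qquad \mu a'(p_2)p_1,\qquad \mu a'(p_2)w',\qquad -\Omega_{p_1p_2}\{\mu a'(p_1)w\}=\mu a'(p_1)p_1p_2w .$$
Multiply the first two, and separately the last two, by (11) with $p=p_4$. This gives $f_0$ and $f_0ww'$, where $f_0=\mu^2a'(p_1)a'(p_2)p_1p_2\,g(p_4)$.

Multiply by $f_0$ once more, using $p_5$. Then $\psi$ and $\psi ww'$ are available, where $\psi=f_0^2\,g(p_5)$. This function is bounded, nonnegative and has positive mean.

**Products.** Let $N'=N^2m^2$. Let $S_0$ be the sum of $\psi$ over $N'$ disjoint groups of five auxiliary coordinates. Introduce layers of coordinates numbered $0,\dots,N$. Layer 0 is $\{q\}$, layer $N$ is $\{q'\}$, and each other layer has $N'$ new coordinates.

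Let $U_{il}$ be the sum of $V_{uu'}$ over $u$ in layer $i$ and $u'$ in layer $l$. For $0<l<N$, let $S_l$ be the sum of $g$ over layer $l$. Fields on disjoint coordinates commute. So for $i<l<l'$, (11) gives
$$[f_1U_{il},f_2U_{ll'}]=f_1f_2S_lU_{il'},$$
provided $f_1,f_2$ do not involve these three layers.

Each monomial of $\pi_j$ is a product $M_1\cdots M_N$, where every factor is 1 or some $ww'$. Each field $S_0M_lU_{l-1,l}$ is a sum of at most $N'^3$ brackets of bounded size. Bracketing these $N$ fields along a balanced binary tree gives
$$S_0^NS_1\cdots S_{N-1}\,M_1\cdots M_N\,V_{qq'}.$$
Define $S$ as $S_0^NS_1\cdots S_{N-1}$ with every factor divided by its mean. By Hoeffding's inequality, each normalized factor is within $1/(4N)$ of 1, except with probability $2e^{-cm^2}$. This proves (i).

**From brackets to words.** We have written $S\pi_jV_{qq'}$ using linear combinations and brackets, with bracket depth at most $\log_2N+O(1)$. Let $k_0$ be 2 raised to this depth. Say that a word *realizes* $\mathcal X$ at order $l$ if its power series in $h$ is $\mathrm{id}+h^l\mathcal X+O(h^{l+1})$.

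A gate with parameter $\gamma h^l$ realizes $\gamma$ times its field. Concatenation realizes sums. The group commutator of two words of order $l$ realizes the bracket at order $2l$. This follows by applying
$$\mathcal A\mathcal B\mathcal A^{-1}\mathcal B^{-1}=1+[\mathcal A,\mathcal B]\mathcal A^{-1}\mathcal B^{-1}$$
to their composition operators.

By induction, a word realizes $S\pi_jV_{qq'}$ at order $k_0$. Each gate field in the formula is used at most $k_0=O(N)$ times, so the word has length at most $m^C$. Its parameters have the form $\gamma h^l$ with $l\ge1$ and $|\gamma|\le\exp(m^C)$.

**Remainders.** On the uniform scale, $F$ and $G$ are polynomial maps that equal the identity at $\theta=0$. The function $\Phi^{-1}$ is holomorphic within distance $e^{-Cm^2}$ of $\Phi([-3m,3m])$. So every gate is holomorphic and bounded by $Cm$ within complex distance $e^{-C'm^2}$ of $\{\theta=0\}\times[-3m,3m]^2$, and it is the identity at $\theta=0$.

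For complex $|h|\le h_0=\exp(-m^{C''})$ with $C''$ large, every partial word therefore stays in this domain. Cauchy's estimates give (ii) and (iii), because $h_0^{-k_0-1}\le\exp(m^C)$. ∎
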